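\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\Z}{\mathbb Z}
\newcommand{\KP}{\mathrm{KP}}
\newcommand{\qedd}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{Sharp Terminal-Weight Bounds for Receding-Horizon Traffic Routing with Affine Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the receding-horizon routing game of Benenati and Grammatico, with affine latencies, all vehicles converge to their destinations if the terminal weight is at least $1+L+c$. Here $L$ bounds the local costs and $c$ measures congestion. We prove that this bound is exactly optimal over all horizons, networks, admissible local costs and initial states, for every number of populations. For a fixed horizon $T\geq4$ with $T>2c+1$, the critical weight is $1+L+c\frac{T-2}{T-1}$. Without local stage costs and with a shortest-path terminal cost, the critical weight over all horizons is $\max\{1,c\}$. In that setting we build networks with one origin and one destination in which every vehicle circles forever to avoid congestion that never occurs. For any fixed weight strictly between $1$ and $c\frac{T-4}{T-1}$, with $T\geq5$ and rational data, it is undecidable whether all vehicles arrive or none does.
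\end{abstract}
\begin{IEEEkeywords}
Traffic control, Game theory, Predictive control, Undecidability
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{vehicle} that plans only a few roads ahead needs a reason to approach its destination. Benenati and Grammatico \cite{BG} supply one through a terminal cost. In their scheme, $N$ populations repeatedly compute a Nash equilibrium of a $T$-step routing game, apply its first step and plan again. For latencies $\tau_e+k_e\sigma$, where $\sigma$ is the share of vehicles on road $e$, their Theorem~1 guarantees convergence if the weight $\gamma$ on the remaining distance satisfies
\begin{equation}\label{eq:BG}
\gamma\geq 1+L+c,\qquad c:=\frac{N+1}{2N}\,\kappa .
\end{equation}
Here $\kappa$ is the largest slope $k_e$ divided by the smallest free-flow time of a road, and $L$ bounds the local stage costs. A large weight makes vehicles favor progress in free-flow distance over avoiding congestion, which works against the purpose of the scheme. The proof of \eqref{eq:BG} also looks pessimistic, since it allows for all populations crowding onto one road at the end of every plan. We determine how much of \eqref{eq:BG} is needed.

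\emph{Related work:} Condition \eqref{eq:BG} makes the terminal cost a control Lyapunov function, as is standard in model predictive control (MPC) \cite{RMD}. Scaled terminal costs are studied in \cite{Limon}. Weaker stability conditions that depend on the horizon are derived in \cite{Gruene,GPSW,KZG}. They are worst-case conditions for general nonlinear systems with given controllability bounds, so their tightness does not transfer to routing games, where the plans are network flows and the potential is convex. Longer horizons can fail to stabilize linear-quadratic games \cite{SHNK}. For static splittable routing games, the latency classes that guarantee monotonicity are characterized in \cite{Harks}. We know of no earlier improvement of \eqref{eq:BG} and of no lower bound for it. Our vehicles procrastinate much as the present-biased agent of \cite{KO} does, although the cause here is predicted congestion. Finally, L\"ofberg \cite{Lofberg} proved that global asymptotic stability of constrained linear MPC is undecidable. Our undecidability result concerns a given initial state and a much narrower class, in which only the road network can be chosen.

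\emph{Contributions:} We work in the model of \cite{BG}, recalled in Section~\ref{sec:model}. All results hold for every $N\geq1$.
\begin{itemize}
\item In Section~\ref{sec:weight}, we replace $c$ in \eqref{eq:BG} by $cT/(T+1)$, and we find the exact critical weight when $T\geq4$ and $T>2c+1$. It follows that \eqref{eq:BG} is the best possible condition that does not involve $T$. The lower bound uses a specially designed convex local cost.
\item In Section~\ref{sec:livelock}, we drop the local stage costs and use shortest-path distances in the terminal cost. For $T\geq2$ we locate the critical weight within $2c/(T^2-1)$. Its supremum over $T$ is $\max\{1,c\}$. The main counterexample has one origin and one destination, and for large populations it survives random sampling of the routes with high probability.
\item In Section~\ref{sec:undec}, we show for the same costs that arrival is undecidable when $T\geq5$ and $1<\gamma<c\frac{T-4}{T-1}$. For $c>1$ and large $T$, this comes within a factor $1-O(1/T)$ of the weights that work on every network.
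\end{itemize}
Section~\ref{sec:example} gives an example. The proofs are in the Appendix.

\section{Notation}
We write $x_+:=\max\{x,0\}$, $\|\cdot\|_2$ for the Euclidean norm and $\Z_P$ for the integers modulo $P$. A \emph{flow} is a probability vector on the edges of a directed graph. It \emph{starts} from the distribution of the tails of its edges and \emph{ends} at the distribution of their heads. The index $i$ denotes a population, $t$ a stage of a plan and $s$ a round of the closed loop.

\section{Receding-horizon routing as a potential game}\label{sec:model}
\subsection{Plans and costs}
The road network is a strongly connected directed graph without parallel edges. Population $i\in\{1,\dots,N\}$ has unit mass and destination $d_i$. Each node has a self-loop with $\tau_e=k_e=0$, which population $i$ may use only at $d_i$. After rescaling all costs, every other edge has \emph{length} $\tau_e\geq1$ and \emph{slope} $k_e\in[0,\kappa]$, with $\kappa>0$.

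A \emph{state} $\rho=(\rho^i)_i$ consists of one distribution on the nodes for each population. The mass that has not arrived is
\[
m(\rho):=\textstyle\sum_i\big(1-\rho^i(d_i)\big).
\]
A \emph{plan} from $\rho$ is a sequence $y=(y_1,\dots,y_T)$ with $y_t=(y_t^i)_i$, where the flow $y^i_1$ starts from $\rho^i$ and $y^i_{t+1}$ starts where $y^i_t$ ends. Let $\hat\rho^i$ be the distribution at which $y_T^i$ ends.

Each population has \emph{known paths}. These are given by a map $\KP_i$ that sends each node to an out-neighbor, fixes $d_i$, and reaches $d_i$ from every node when iterated. Let $\mu_i(a)$ be the length of the known path from $a$. Let $w^i(\rho^i)$ be the flow that sends the mass $\rho^i(a)$ along $(a,\KP_i(a))$ for each $a$. Population $i$ minimizes
\begin{align*}
J_i(y):={}&\sum_{t,e}y^i_{t,e}\Big(\tau_e+\frac{k_e}{N}\sum_jy^j_{t,e}\Big)\\
&+\sum_t f_i(y^i_t)+\phi_i(\mu_i^\top\hat\rho^i).
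\end{align*}

\begin{assumption}\label{as:cost}
The functions $f_i$ and $\phi_i$ are convex and $C^2$. The local cost $f_i$ is nonnegative on flows, and $f_i(w^i(\rho^i))\leq L\,\tau^\top w^i(\rho^i)$ for all $\rho^i$, where $L\geq0$. The terminal cost satisfies $\phi_i(0)=0$ and $\phi_i'\geq\gamma>0$.
\end{assumption}
These are the hypotheses of \cite[Thm.~1]{BG} in unshifted variables, with $\gamma=m_F$ and $L=L_{\mathrm S}$. An \emph{instance} is a network with destinations, known paths and costs that satisfy Assumption~\ref{as:cost}. It is \emph{plain} if $f_i=0$, $L=0$, $\phi_i(x)=\gamma x$, and the known paths are shortest paths for the lengths $\tau$.

In round $s=0,1,\dots$ of the closed loop, a Nash equilibrium $y^s$ from the state $\rho^s$ is chosen, and $\rho^{s+1}$ is the state at which $y^s_1$ ends.

\begin{definition}
An instance is \emph{convergent} if $m(\rho^s)\to0$ for every initial state and every choice of equilibria. For fixed $N,\kappa,L$, the \emph{critical weight} $\gamma^*_T$ is the supremum of the $\gamma$ for which some instance with horizon $T$ is not convergent. The same supremum over plain instances is denoted by $\gamma_T^\circ$.
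\end{definition}

\subsection{The potential}
For $u=(u^i)_i$ and $v=(v^i)_i$, define
\[
\langle u,v\rangle:=\sum_e\frac{k_e}{N}\Big(\sum_iu^i_ev^i_e+\sum_iu^i_e\sum_jv^j_e\Big)
\]
and the seminorm $\|u\|:=\langle u,u\rangle^{1/2}$. As in \cite{BG}, the game has the convex potential
\begin{align*}
\Phi(y):={}&\sum_t\Big(\tfrac12\|y_t\|^2+\sum_i\big(\tau^\top y^i_t+f_i(y^i_t)\big)\Big)\\
&+\sum_i\phi_i(\mu_i^\top\hat\rho^i).
\end{align*}
The plan of a population is a mixture of $T$-step walks. The \emph{marginal cost} of a walk at $y$ is the derivative of $\Phi$ with respect to the mass of the population on that walk. For population $i$, the congestion on edge $e$ at stage $t$ contributes $\frac{k_e}{N}(y^i_{t,e}+\sum_jy^j_{t,e})$ to it. This equals $2cx$ if $k_e=\kappa$ and each population puts mass $x$ there. A walk is \emph{cheapest} if it has the least marginal cost among the walks from its first node.

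\begin{lemma}\label{le:eq}
A plan $y$ is a Nash equilibrium if and only if it minimizes $\Phi$, and if and only if it uses only walks that are cheapest at $y$. In that case every plan $z$ from the same state satisfies
\begin{equation}\label{eq:growth}
\Phi(z)\geq\Phi(y)+\tfrac12\textstyle\sum_t\|z_t-y_t\|^2 .
\end{equation}
Any other equilibrium uses only walks that are cheapest at $y$, and it agrees with $y$, population by population, on all edges with $k_e>0$.
\end{lemma}

\section{The critical terminal weight}\label{sec:weight}
\subsection{Sufficient conditions}
The usual stability argument compares the new plan with the previous one, shifted and extended along the known paths. The added stage has a congestion cost of up to $c$ per unit of mass. Some of this cost is always recovered. The predicted flow is either executed, and then leaves the horizon, or revised, and then \eqref{eq:growth} lowers the potential. The least is recovered when the flow fades in equal steps.

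\begin{theorem}\label{th:upper}
An instance is convergent, and the state with $m=0$ is Lyapunov stable, in each of the following cases:
\begin{enumerate}
\item[(a)] $\gamma\geq1+L+c\frac{T}{T+1}$;
\item[(b)] $T\geq4$, $T>2c+1$ and $\gamma\geq1+L+c\frac{T-2}{T-1}$;
\item[(c)] the instance is plain and $\gamma>\max\{1,c\frac{T}{T+1}\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof gives local asymptotic stability whenever $\gamma>1+L$. The term $c$ is therefore needed only for convergence from all states, which is what the proof in \cite{BG} establishes under \eqref{eq:BG}.
\end{remark}

\subsection{A matching lower bound}
Slowly fading predictions do occur in equilibrium. In our construction, a small share of the vehicles circles forever. A convex local cost ties the plan of the other vehicles to the route of this share, and thereby enforces a prescribed sequence of revisions.

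\begin{theorem}\label{th:lower}
Let $N\geq1$, $T\geq2$, $\kappa>0$, $L\geq0$ and
\[
0<\gamma<1+L+\max\Big\{c\,\frac{T-2}{T-1},\ \frac{cT-3-L}{T+1}\Big\}.
\]
There is an instance with a common destination, quadratic $f_i$ and $\phi_i(x)=\gamma x$ whose closed loop has a periodic orbit with $m>0$. The equilibrium is unique at each state of this orbit.
\end{theorem}

Theorems~\ref{th:upper} and~\ref{th:lower} together give the following.

\begin{corollary}\label{co:exact}
If $T\geq4$ and $T>2c+1$, then
\[
\gamma_T^*=1+L+c\,\frac{T-2}{T-1}.
\]
For every $T\geq2$,
\[
0\leq 1+L+\frac{cT}{T+1}-\gamma^*_T\leq\min\Big\{\frac{2c}{T^2-1},\frac{3+L}{T+1}\Big\}.
\]
In particular, all instances with parameters $N,\kappa,L,\gamma$ are convergent for all horizons if and only if \eqref{eq:BG} holds.
\end{corollary}
The error $(3+L)/(T+1)$ does not depend on $\kappa$. Hence the factor $T/(T+1)$ in Theorem~\ref{th:upper}(a) is optimal for each $T\geq2$.

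\section{Routing without local costs}\label{sec:plain}
\subsection{Livelock caused by predicted congestion}\label{sec:livelock}
The term $c$ remains necessary without any designed cost. Let $T-1$ groups of vehicles circle next to a highway, each planning to enter it at a different time. When the turn of a group comes, it predicts that the other groups will join it on the highway, and it prefers its next ramp. The following group then does the same. The ramps become longer as the highway approaches the destination, so each group eventually returns to a short ramp far from it, and the process repeats.

We also consider the \emph{sampled} closed loop of \cite[Alg.~2]{BG}. There, each population has $V$ vehicles, which draw their next edges independently according to the first stage of the equilibrium. The next state is their empirical distribution.

\begin{theorem}\label{th:plain}
Let $N\geq1$, $T\geq3$ and $1<\gamma<c\frac{T-2}{T-1}$. There is a plain instance with a common destination and a node $o$ such that, if all vehicles start at $o$, then $m(\rho^s)=N$ for all $s$ and every choice of equilibria. After the first round no vehicle uses an edge with $k_e>0$. In the sampled closed loop the same holds with probability at least $1-N(T-1)e^{-2\eta^2V}$, where $\eta>0$ does not depend on $V$.
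\end{theorem}

\begin{corollary}\label{co:plain}
For every $T\geq2$,
\[
\max\Big\{1,c\,\frac{T-2}{T-1}\Big\}\leq\gamma_T^\circ\leq\max\Big\{1,c\,\frac{T}{T+1}\Big\}.
\]
Moreover, $\sup_T\gamma_T^\circ=\max\{1,c\}$.
\end{corollary}

\subsection{Undecidability below the critical weight}\label{sec:undec}
Below the critical weight, one might hope to examine the given network and decide whether the given trips will be completed. This is impossible, because the circling vehicles can carry out an arbitrary computation. The next theorem concerns the closed loop without sampling.

\begin{theorem}\label{th:undec}
Fix $N\geq1$, $T\geq5$ and rational $\kappa,\gamma$ with $1<\gamma<c\frac{T-4}{T-1}$. From a two-counter machine one can compute a plain instance with rational data, a common origin and a common destination, such that for every choice of equilibria:
\begin{enumerate}
\item[(i)] if the machine halts when started with empty counters, then $m(\rho^s)=0$ for all large $s$;
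\item[(ii)] otherwise, $m(\rho^s)=N$ for all $s$.
\end{enumerate}
It is therefore undecidable whether the closed loop of such an instance, started at the origin, satisfies $m(\rho^s)\to0$.
\end{theorem}

\section{Numerical example}\label{sec:example}
Take $N=1$ and $\kappa=10$. Then $c=10$, and \eqref{eq:BG} asks for $\gamma\geq11$ on plain instances.

For $T=3$ and $\gamma=3$, the construction of Theorem~\ref{th:plain} works with $\beta=4$, $P=10$ and $\Theta=40$, in the notation of the Appendix. The network has $34$ nodes, and the vehicles form two groups. A group that waits for its next ramp pays $8$ more in length. A group that enters at once predicts a marginal congestion cost of $10$, so it waits. At its last ramp of a period, waiting saves $32$ in length and adds $30$ to the terminal cost, so it waits again.

Now take $\gamma=7$. Every plain instance is convergent if $T\leq2$. For each $T\geq5$ there is one in which no vehicle arrives, and for each $T\geq12$ arrival is undecidable. Thus a weight that is safe on all networks can become unsafe when the horizon grows.

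\section{Conclusion}
Under the hypotheses of \cite{BG}, condition \eqref{eq:BG} cannot be weakened uniformly in the horizon. For long horizons, knowing $T$ saves exactly $c/(T-1)$. For plain instances, the uniform threshold falls from $1+c$ to $\max\{1,c\}$ and no further. We have not determined $\gamma^*_T$ exactly for short horizons, nor closed the gap in Corollary~\ref{co:plain}. The case $T=1$, where Theorem~\ref{th:lower} does not apply, also remains open.

\appendix
\subsection{Proofs of Section \ref{sec:model}}
\emph{Proof of Lemma~\ref{le:eq}:} Each $J_i$ is convex in $y^i$, and $\nabla_{y^i}J_i=\nabla_{y^i}\Phi$. The feasible set is a product over the populations. Hence $y$ is an equilibrium if and only if $\nabla\Phi(y)^\top(z-y)\geq0$ for all plans $z$. This is the optimality condition for the convex function $\Phi$. Decomposing the plans into walks shows that it holds exactly when $y$ uses only cheapest walks. Since $\Phi(y)-\frac12\sum_t\|y_t\|^2$ is convex,
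\[
\Phi(z)-\Phi(y)\geq\nabla\Phi(y)^\top(z-y)+\tfrac12\textstyle\sum_t\|z_t-y_t\|^2 .
\]
Both terms on the right are nonnegative, which gives \eqref{eq:growth}. If $z$ is also an equilibrium, both vanish, which gives the last claim. \qedd

\subsection{Proofs of Section \ref{sec:weight}}
\emph{Proof of Theorem~\ref{th:upper}:} In all three cases $\delta:=\gamma-1-L>0$. Let $\hat\rho^s$ be the state at which $y^s$ ends, and let $w^s$ be the known-path flow from $\hat\rho^s$. Put $m_s:=m(\rho^s)$ and $\hat m_s:=m(\hat\rho^s)$. The entries of $w^s$ outside the self-loops sum to $\hat m_s$, and each is at most $\min\{1,\hat m_s\}$. Therefore
\begin{equation}\label{eq:w}
\tfrac12\|w^s\|^2\leq c\,\hat m_s\min\{1,\hat m_s\}.
\end{equation}

Set $y^s_{T+1}:=w^s$ and $y^s_0:=0$. Then $z=(y_2^s,\dots,y^s_{T+1})$ is a plan from $\rho^{s+1}$. Removing the first stage of $y^s$ lowers the potential by at least $\frac12\|y_1^s\|^2+m_s$, because vehicles that have not arrived must move. By Assumption~\ref{as:cost}, appending $w^s$ and updating the terminal cost raises it by at most $\frac12\|w^s\|^2-\delta\hat m_s$. Applying \eqref{eq:growth} at $y^{s+1}$ gives
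\begin{align}
\Phi(y^{s+1})\leq{}&\Phi(y^s)-m_s+\tfrac12\|w^s\|^2-\delta\hat m_s\nonumber\\
&-\tfrac12\textstyle\sum_{t=0}^T\|y^s_{t+1}-y^{s+1}_t\|^2 .\label{eq:step}
\end{align}

\emph{Local stability.} Comparing $y^s$ with the plan that follows the known paths gives $m_s\leq\Phi(y^s)\leq Cm_s$, where $C$ depends only on the instance. Also, $\gamma\hat m_s\leq\Phi(y^s)$. If $\Phi(y^s)\leq\gamma\delta/c$, then \eqref{eq:w} and \eqref{eq:step} yield $\Phi(y^{s+1})\leq\Phi(y^s)-m_s$. This proves local asymptotic stability.

\emph{Convergence.} The successive versions of the predicted flow $w^s$ are
\[
v^s_r:=y^{s+r}_{T+1-r},\qquad r=0,\dots,T+1,
\]
with $v_0^s=w^s$ and $v^s_{T+1}=0$. Let $R_s:=\frac12\sum_{r=0}^T\|v^s_r-v^s_{r+1}\|^2$. We sum \eqref{eq:step} over $s<K$ and regroup the squares. Only a bounded number of bounded terms is affected at the two ends of the sum, so
\begin{equation}\label{eq:sum}
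\sum_{s<K}m_s\leq O(1)+\sum_{s<K}\big(\tfrac12\|w^s\|^2-R_s-\delta\hat m_s\big),
\end{equation}
where $O(1)$ is bounded independently of $K$. We show in each case that $\sum_sm_s<\infty$.

(a) The triangle and Cauchy--Schwarz inequalities give $R_s\geq\|w^s\|^2/(2(T+1))$. By \eqref{eq:w}, each summand on the right of \eqref{eq:sum} is at most $(c\frac T{T+1}-\delta)\hat m_s$, which is nonpositive.

(c) In an equilibrium of a plain instance, mass that starts at its destination stays there. Indeed, staying has marginal cost zero, and every other walk has positive marginal cost. Thus $\hat m_s\leq m_s$. The bound on the summands in (a) now gives
\[
\min\big\{1,\gamma-c\tfrac{T}{T+1}\big\}\textstyle\sum_{s<K}m_s\leq O(1).
\]

(b) Put $n:=T-1\geq3$, $w:=w^s$ and $v:=v^s_n=y_2^{s+n}$. The flow $v$ starts from $\rho^{s+n+1}$. The first $n$ terms of $R_s$ give $R_s\geq\|w-v\|^2/(2n)$, so
\begin{equation}\label{eq:b}
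\tfrac12\|w\|^2-R_s\leq\tfrac{n-1}{2n}\|w\|^2+\tfrac1n\langle w,v\rangle .
\end{equation}
For an edge $e$ that is not a self-loop, let $\bar w_e:=\sum_iw^i_e$, and let $D_e$ be the set of populations whose destination is the tail of $e$. Then $w^i_e=0$ for $i\in D_e$, so $\bar w_e\leq N-|D_e|$. Consequently,
\begin{align*}
\|w\|^2&\leq\textstyle\sum_e\frac{k_e}N\bar w_e(N+1-|D_e|),\\
\langle w,v\rangle&=\textstyle\sum_e\frac{k_e}N\sum_iv^i_e(w^i_e+\bar w_e)\\
&\leq\textstyle\sum_e\frac{k_e}N\bar w_e|D_e|+2c\,m_{s+n+1}.
\end{align*}
The last step treats $i\in D_e$ and $i\notin D_e$ separately and uses $\sum_e\sum_{i\notin D_e}v^i_e=m_{s+n+1}$. Since $\frac1n\leq\frac{n-1}{2n}$, the right side of \eqref{eq:b} is at most
\[
c\tfrac{n-1}n\hat m_s+\tfrac{2c}nm_{s+n+1}.
\]
As $\delta\geq c\frac{n-1}{n}$, \eqref{eq:sum} gives $(1-\frac{2c}n)\sum_{s<K}m_s\leq O(1)$. Finally, $n>2c$ by hypothesis. \qedd

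\medskip
\emph{Proof of Theorem~\ref{th:lower}:} Let $0=\theta_0\leq\theta_1\leq\dots\leq\theta_{T+1}=1$ satisfy $2\theta_2-\theta_1\leq1$. We construct an instance for every positive $\gamma$ smaller than
\begin{align*}
\Gamma:={}&1+L+c-c\textstyle\sum_{t=0}^T(\theta_{t+1}-\theta_t)^2\\
&-(2\theta_2-\theta_1)-L\theta_1 .
\end{align*}
The choices $\theta_t=\frac{(t-2)_+}{T-1}$ and $\theta_t=\frac t{T+1}$ give the two bounds in the theorem.

All populations have the same destination $d$, the same costs and the same initial state. A mass $\varepsilon$ of each population forms the \emph{pilots}, and the rest forms the \emph{bulk}. The parameters are chosen in this order: $\varepsilon$ and a period $P$, then lengths $\ell_s$, then a penalty $\Lambda$, and last a length $\Theta$. Indices $s$ and $j$ are taken modulo $P$. Edges have length $1$ and slope $0$ unless stated otherwise.

\emph{Step 1: the bulk.} The bulk network consists of $d$, a ring of edges $(r_j,r_{j+1})$ of slope $\kappa$, and all edges $(d,r_j)$ and $(r_j,d)$. The known paths follow the ring to $r_0$ and then go to $d$. Let $A$ be the set of bulk edges, other than self-loops, that lie on no known path.

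Define a plan $\bar y^s$ of unit mass as follows. At stage $t$, the edge $(r_{s+t-1},r_{s+t})$ carries $\theta_t$, and $(d,r_{s+t})$ carries $\theta_{t+1}-\theta_t$. At stage $1$, the edge $(r_s,d)$ also carries $\theta_2-\theta_1$. The remaining mass waits at $d$. This plan starts with mass $\theta_2$ at $r_s$. After stage $t$ it has mass $\theta_{t+1}$ at $r_{s+t}$, and the rest is at $d$. In particular, its first stage ends where $\bar y^{s+1}$ starts.

\emph{Step 2: the pilots.} Add a cycle of edges $(b_s,b_{s+1})$ and, for each $s$, a path through new nodes
\[
b_{s+1}\to q_{s,2}\to\dots\to q_{s,T}\to q_{s,T+1}\to d,
\]
whose last edge has length $\ell_s\geq1$. The known paths from $q_{s,T}$ and $q_{s,T+1}$ follow this path. Add one more path of $T$ new nodes, whose last node is joined to $d$ by an edge of length $\Theta$. Every $b_s$, and every $q_{s,t}$ with $t<T$, has an edge to the first of these nodes, and its known path takes that edge. An edge $(d,b_0)$ of length $\Theta$ makes the graph strongly connected.

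Let $p^s$ be the walk $b_s,b_{s+1},q_{s,2},\dots,q_{s,T}$, and let $e(s,t)$ be its $t$-th edge. The edges $e(s,t)$ are distinct and lie on no known path. Let $\tilde p^s$ be the walk $b_s,q_{s-1,2},\dots,q_{s-1,T+1}$. Every $T$-step walk from $b_s$ other than $p^s$ and $\tilde p^s$ ends at a node with $\mu\geq\Theta$.

Let $y^s$ be the plan in which each population plays $(1-\varepsilon)\bar y^s+\varepsilon p^s$. Its first stage ends where $y^{s+1}$ starts, and $m\geq N\varepsilon$ at these states. It remains to make $y^s$ the unique equilibrium.

\emph{Step 3: the local cost.} For vectors $\lambda^s_t\in\mathbb R^A$ chosen below, define
\begin{align*}
G(u)&:=u_A-\sum_{s,t}\frac{u_{e(s,t)}}{\varepsilon}\Big((1-\varepsilon)\bar y^s_{t,A}-\frac{\lambda^s_t}{\Lambda}\Big),\\
f_i(u)&:=L\sum_{j}u_{(r_j,r_{j+1})}+\frac\Lambda2\|G(u)\|_2^2 ,
\end{align*}
where the subscript $A$ denotes restriction to $A$. The linear map $G$ vanishes on known-path flows, so Assumption~\ref{as:cost} holds. Let $\Psi$ be the potential without the penalty terms $\frac\Lambda2\|G\|_2^2$.

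At stage $t$ of $y^s$ we have $G=\lambda^s_t/\Lambda$. Thus the penalty adds $\lambda^s_{t,e}$ to the marginal cost of $e\in A$, and it adds nothing on the other bulk edges. For a bulk node $a$, let $\pi_t(a)$ be the marginal cost, for $\Psi$ at $y^s$, of following the known path from $a$ during stages $t,\dots,T$, terminal cost included. Set $\pi_{T+1}:=\gamma\mu$. For $e=(a,a')\in A$, choose $\lambda^s_{t,e}$ so that the marginal cost of $e$ at stage $t$, terminal cost excluded, becomes $\pi_t(a)-\pi_{t+1}(a')$. These costs telescope. Hence all walks from $a$ within the bulk network have the same marginal cost $\pi_1(a)$ for $\Phi$. The vectors $\lambda^s_t$ do not depend on the $\ell_s$, on $\Lambda$ or on $\Theta$.

\emph{Step 4: the pilots prefer $p^s$ to $\tilde p^s$.} Let $z^s$ be the plan $y^{s-1}$, shifted by one stage and extended along the known paths. Its pilots follow $\tilde p^s$, and its bulk stays in the bulk network. By Step~3, $\nabla\Phi(y^s)^\top(z^s-y^s)$ is $N\varepsilon$ times the amount by which the marginal cost of $\tilde p^s$ exceeds that of $p^s$. With $\lambda^s_{T+1}:=0$, it also equals
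\begin{equation}\label{eq:Es}
E_s+\frac N\Lambda\sum_t(\lambda_t^s)^\top(\lambda^{s-1}_{t+1}-\lambda^s_t),
\end{equation}
where $E_s:=\nabla\Psi(y^s)^\top(z^s-y^s)$. The function $\Psi$ is quadratic and the sequence $y^s$ is periodic, so
\[
\sum_{s\in\Z_P}E_s=\sum_{s\in\Z_P}\Big[\Psi(z^s)-\Psi(y^{s-1})-\tfrac12\sum_t\|z^s_t-y^s_t\|^2\Big].
\]
Suppose that $\bar y^{s-1}$ does not end at $r_0$. Per population, and up to an error $O(\varepsilon)$ that is uniform in $P$, the bracket has three parts:
\begin{itemize}
\item the new stage and the change in terminal cost contribute $1+L+c-\gamma$;
\item the removed stage contributes $-c\theta_1^2-(2\theta_2-\theta_1)-L\theta_1$;
\item the squares contribute $-c\sum_{t=1}^T(\theta_{t+1}-\theta_t)^2$.
\end{itemize}
The bracket thus equals $N(\Gamma-\gamma+O(\varepsilon))$. For the one remaining value of $s$, it is bounded independently of $P$ and $\varepsilon$. No bracket depends on the $\ell_s$ or on $\Theta$. We can therefore fix a small $\varepsilon$ and a large $P$ such that $\sum_sE_s>0$.

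The lengths $\ell_s$ enter $E_s$ only through the term $N\varepsilon\gamma(\ell_{s-1}-\ell_s)$. Choose them so that every $E_s$ equals the average over $s$, which is positive. Then add a common constant so that all $\ell_s\geq1$. For large $\Lambda$, the quantity \eqref{eq:Es} is positive for every $s$.

\emph{Step 5: uniqueness.} Every walk not yet considered uses $(d,b_0)$ or ends at a node with $\mu\geq\Theta$. The gradient of $f_i$ does not depend on $\Theta$, so for large $\Theta$ none of these walks is cheapest. By Lemma~\ref{le:eq}, $y^s$ is an equilibrium. By the same lemma, in any other equilibrium the pilots follow $p^s$ and the bulk stays in the bulk network. The potential is constant on the segment between two equilibria, so they have the same value of $G$ for each population and stage. They therefore agree on $A$. Each bulk node has exactly one usable outgoing bulk edge outside $A$, so flow conservation determines the remaining flows. \qedd

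\subsection{Proofs of Section \ref{sec:plain}}
\emph{Proof of Theorem~\ref{th:plain}:} Put $n:=T-1$. Choose $\beta$ with $\gamma<\beta<c\frac{n-1}n$, and a multiple $P>T$ of $n$ with $\gamma P<\beta(P-n)$. For an integer $j$, let $[j]\in\{1,\dots,P\}$ be its residue modulo $P$. Edges again have length $1$ and slope $0$ unless stated otherwise. The network consists of:
\begin{itemize}
\item a highway $h_1\to\dots\to h_{P+T}=d$ with slopes $\kappa$;
\item for each $g\in\Z_n$, a cycle of edges $(b_{g,j},b_{g,j+1})$, $j\in\Z_P$;
\item for $j=1,\dots,P$, a ramp $(b_{j\bmod n,\,j-1},h_j)$ of length $\Theta+\beta j$;
\item edges $(o,b_{g,1})$ of slope $\kappa$, whose lengths are chosen below, and an edge $(d,o)$.
\end{itemize}
It is strongly connected. We have $\mu(h_j)=P+T-j$, and $\mu\geq\Theta$ on the cycles. We call the mass on cycle $g$ \emph{group} $g$. Put
\[
\eta:=\frac1n-\frac{\beta}{c(n-1)}>0 .
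\]

\emph{Rounds $s\geq1$.} Suppose that all mass is on the nodes $b_{g,s}$, and that each population has mass greater than $\frac1n-\eta$ on each of them. A walk \emph{enters at time} $j$ if it takes a ramp at stage $j-s$. Group $g$ can enter at the times $j\in\{s+1,\dots,s+T\}$ with $j\equiv g\pmod n$. The walk then ends at $h_{[j]+s+T-j}\neq d$. Its marginal cost without congestion is
\[
F(j):=T-1+\Theta+\beta[j]+\gamma(P-[j]+j-s).
\]
Hence
\begin{equation}\label{eq:F}
F(j+n)-F(j)=\begin{cases}\beta n,&[j]+n\leq P,\\ \gamma P-\beta(P-n),&\text{otherwise.}\end{cases}
\end{equation}
A walk that enters has marginal cost at most $\Theta+C$, with $C$ independent of $\Theta$, of $s$ and of the plan. A walk that does not enter has marginal cost at least $\gamma\Theta$. We take $\Theta>C/(\gamma-1)$, so that the latter is never cheapest.

Let $y$ be the plan in which each group enters at its unique available time in $\{s+2,\dots,s+T\}$. Only the group $g\equiv s+1$ has a second available time, namely $s+1$ instead of $s+T=s+1+n$. Entering at $s+T$ meets no congestion. If $[s+1]+n>P$, it is strictly cheaper than entering at $s+1$, by \eqref{eq:F}. Otherwise, the walk that enters at $s+1$ shares its $n$ highway edges with $0,1,\dots,n-1$ groups, in that order. Its marginal congestion cost exceeds
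\[
2c\Big(\frac1n-\eta\Big)\frac{n(n-1)}2=\beta n,
\]
so entering at $s+T$ is again strictly cheaper. By Lemma~\ref{le:eq}, $y$ is the unique equilibrium. Its first stage moves every vehicle from $b_{g,s}$ to $b_{g,s+1}$. The hypothesis therefore holds in round $s+1$, with or without sampling.

\emph{Round $0$.} For each $g$, exactly one $T$-step walk from $o$ passes through $b_{g,1}$ and takes a ramp. Put mass $1/n$ of each population on each of these $n$ walks. Choose the lengths of the edges $(o,b_{g,1})$, all at least $1$, so that the $n$ walks have equal marginal costs. These lengths do not depend on $\Theta$. For large $\Theta$, all other walks from $o$ are more expensive, so this plan is an equilibrium. The edges $(o,b_{g,1})$ have positive slope, so by Lemma~\ref{le:eq} every equilibrium has the same first stage.

Without sampling, each population then has mass $1/n$ on each $b_{g,1}$. With sampling, Hoeffding's inequality shows that each of these $Nn$ masses is at most $\frac1n-\eta$ with probability at most $e^{-2\eta^2V}$. A union bound completes the proof. \qedd

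\medskip
\emph{Proof of Corollary~\ref{co:plain}:} In view of Theorems~\ref{th:upper}(c) and~\ref{th:plain}, it remains to show $\gamma^\circ_T\geq1$. Let $\gamma<1$. Take edges $(a,b)$, $(b,a)$, $(d,a)$ of length $1$ and an edge $(a,d)$ of length $\Theta$, all of slope $\kappa$. Circling between $a$ and $b$ has marginal cost at most $T(1+2c)+\gamma(\Theta+1)$. A walk through $(a,d)$ costs at least $\Theta$. For large $\Theta$, vehicles that start at $a$ never arrive. \qedd

\medskip
\emph{Proof of Theorem~\ref{th:undec}:} A two-counter machine has finitely many states and two counters with values in $\{0,1,\dots\}$, which it can increment, decrement and test for zero. Whether it halts from empty counters is undecidable \cite{Minsky}. We may assume that it empties both counters before it halts, and that its initial state is not the halting state. Step~4 below uses the known idea of simulating machines by piecewise affine maps \cite{KCG,SS}. Steps~1--3 obtain the required maps from routing equilibria.

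\emph{Step 1: the network.} Put $n:=T-1$. Choose a rational $\beta$ with $\gamma<\beta<c\frac{n-3}n$, and a multiple $P=nQ>T$ of $n$ with
\begin{equation}\label{eq:P}
\gamma P+2c/n<\beta(P-n).
\end{equation}
Every large $Q$ is allowed. We modify the network of Theorem~\ref{th:plain}. Replace each node $b_{g,j}$ by a \emph{layer} that has one node for each of finitely many \emph{registers}. Two special registers are the reservoir $\mathsf R$ and the exit register $\mathsf H$. By default, each node has one edge to the next layer, and this edge preserves the register.

If $b_{g,j-1}$ had a ramp to $h_j$, its layer is a \emph{ramp layer}, and each node of that layer has one ramp of length $\Theta+\beta j$. A \emph{direct} ramp leads to $h_j$. An \emph{indirect} ramp leads to a new node, which is joined to $h_{j+1}$ by an edge of length $1$ and slope $0$. Both kinds give the same cost $F(j)$ without congestion. Ramps are direct by default.

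Fix a rational $\alpha\in(0,1/n)$. The edges into a ramp layer either keep the default, which is the \emph{idle} instruction, or implement one of the following instructions.
\begin{itemize}
\item $\mathrm{move}(\mathsf X,\mathsf Y)$: the edge from $\mathsf X$ leads to $\mathsf Y$.
\item $\mathrm{halve}(\mathsf X)$: the node $\mathsf X$ has two edges of length $1$ and slope $\kappa$, one to $\mathsf X$ and one to $\mathsf R$.
\item $\mathrm{fill}(\mathsf X,\mathsf Y)$, used only when $\mathsf Y$ is empty: the node $\mathsf R$ has a second edge, of length $1+2c(\frac1n-\alpha)$, to $\mathsf Y$. The ramps of $\mathsf X$ and $\mathsf Y$ in this ramp layer are indirect.
\end{itemize}
Every group runs the same cyclic program of $Q$ instructions. Instruction $q$ leads into the ramp layer of the group whose index lies in $\{n(q-1)+1,\dots,nq\}$. Instructions $1$ and $Q$ are idle. In the ramp layer reached by instruction $Q$, we delete the edge from $\mathsf H$ to the next layer, so that only its ramp remains. We call these nodes the \emph{exits}.

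The origin has edges of slope $\kappa$ to two nodes in layer $1$ of each group: the reservoir, and a register that represents the initial state of the machine. Since instruction $1$ is idle, the argument for round $0$ above applies. It gives rational lengths for which every equilibrium sends masses $\frac1n-\alpha$ and $\alpha$ of each population to these two nodes. Finally, add edges from $d$ to all other nodes. They make the graph strongly connected and do not change $\mu$.

\emph{Step 2: no vehicle takes a ramp.} Suppose that in round $s\geq1$ each population has mass $1/n$ in layer $s$ of each group, and no mass is at an exit. Call a walk \emph{regular} if it enters at a time in $\{s+2,\dots,s+T\}$. Every occupied node has a regular walk. Let $y$ minimize $\Phi$ among the mixtures of regular walks. We claim that at $y$ every other walk is strictly more expensive than a regular walk from the same node.

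For walks that never enter, the claim holds when $\Theta$ exceeds a computable bound, as before. Consider a walk that enters at time $s+1$. A regular walk from the same node enters at time $s+T$. It passes through one instruction and uses no highway edge, so its marginal cost is at most $F(s+T)+2c/n$. If $[s+1]+n>P$, this is less than $F(s+1)$, by \eqref{eq:F} and \eqref{eq:P}.

Otherwise, for $r=1,\dots,n-1$, the walk that enters at $s+1$ uses the highway edge out of $h_{[s+1]+r}$ at stage $r+2$. So do the $r-1$ groups that enter at times $s+2,\dots,s+r$. This holds whichever kinds of ramp are used. The marginal congestion cost of the walk is thus at least
\[
\frac{c(n-1)(n-2)}n=c(n-3)+\frac{2c}n>\beta n+\frac{2c}n .
\]
With \eqref{eq:F}, this proves the claim. By Lemma~\ref{le:eq}, $y$ is an equilibrium, and all equilibria use only regular walks. Every group therefore moves to its next layer.

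\emph{Step 3: the instructions.} Suppose in addition that all populations have the same distribution. Only the group that plans to enter at time $s+2$ executes an instruction in round $s$. The first step of every other group is the default edge. All regular walks of the executing group meet at $h_{[s+2]+1}$ after stage $3$. During stages $1$ to $3$ they share no edge with another group. Hence the first step of this group minimizes the part of $\Phi$ that belongs to its first three stages.

Let $X,Y,R$ be the masses of one population in $\mathsf X,\mathsf Y,\mathsf R$. The instruction $\mathrm{move}$ adds $X$ to $Y$ and empties $\mathsf X$. In $\mathrm{halve}$, symmetry and strict convexity force each population to split $X$ equally. In $\mathrm{fill}$, suppose that each population sends mass $Y\in[0,R]$ from $\mathsf R$ to $\mathsf Y$. At stage $3$, the highway edge out of $h_{[s+2]}$ then carries mass $\frac1n-X-Y$ of each population. The marginal cost of going to $\mathsf Y$, minus that of staying in $\mathsf R$, is
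\[
2c\big(\tfrac1n-\alpha\big)-2c\big(\tfrac1n-X-Y\big)=2c(X+Y-\alpha).
\]
The optimality conditions therefore hold at
\begin{equation}\label{eq:fill}
Y=\min\{R,(\alpha-X)_+\}.
\end{equation}
The objective is strictly convex in the $N$ amounts sent to $\mathsf Y$, so this is the only minimizer. The mass $X$ is unchanged. In all cases the populations keep a common distribution.

\emph{Step 4: the program.} Measure masses in units of $\alpha$, and assume for now that the reservoir never runs short. By \eqref{eq:fill}, we can write $(1-x)_+$ into an empty register while keeping $x$. Applied to an empty register, this gives the constant $1$. Applied twice, it copies any $x\in[0,1]$. We can also add, halve, and clear a register by moving it to $\mathsf R$.

Represent a counter value $a$ by $x=1-2^{-a}$. Represent the state of the machine by one bit for each non-halting state, equal to $1$ exactly when the machine is in that state. The operations above compute:
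\begin{itemize}
\item the increment, $(1+x)/2$;
\item the decrement, $(1-2(1-x))_+$;
\item the indicator of $a=0$, namely $(1-2x)_+$;
\item the product of a bit $b$ and a value $x\in[0,1]$, namely $(1-(1-b)-(1-x))_+$.
\end{itemize}
There are finitely many combinations of a state and outcomes of the zero tests. The indicator of each combination is a product of bits. Each new counter value and each new state bit is a sum, over the combinations, of this indicator times the appropriate value. Hence a fixed list of instructions performs one step of the machine, writes the sum of the new state bits into a register $\mathsf S$, and clears all temporary registers.

Throughout this list, the total content of the registers other than $\mathsf R$ is at most a computable constant $B$ that does not depend on $\alpha$. Choose $\alpha<1/(n(B+1))$. Then the reservoir does not run short during the list.

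After the list, repeat the pair $\mathrm{fill}(\mathsf S,\mathsf Y)$, $\mathrm{move}(\mathsf Y,\mathsf H)$ exactly $\lceil1/(n\alpha)\rceil$ times, where $\mathsf Y$ is a temporary register. Then clear $\mathsf S$. Add one idle instruction at the start, and at least one at the end, so that the total number $Q$ satisfies the requirements of Step~1.

\emph{Step 5: conclusion.} By Steps~2--4, every group simulates one step of the machine in each period. If the new state is not the halting state, then $\mathsf S$ holds one unit, and by \eqref{eq:fill} no mass reaches $\mathsf H$. If the machine never halts, the exits thus stay empty and Step~2 applies in every round. This proves (ii).

If the machine halts, its counters and state bits are all zero after the last step, so all mass is in the reservoirs. By \eqref{eq:fill}, the repeated pairs move all of it to $\mathsf H$. Since instruction $Q$ is idle, every group completes this transfer before any mass reaches an exit. Steps~2 and~3 therefore apply until then. From $\mathsf H$, every walk takes a ramp, at the exit at the latest, and then follows the highway to $d$. Vehicles cannot wait on the way, and in a plain instance they do not leave $d$. This proves (i). \qedd

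\end{document}
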